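# A Short Proof of Statistical Guarantees for Link Prediction with LG-GNN

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the mean squared error guarantee of Chung, Saberi and Austern for the linear graph neural network LG-GNN. The proof compares the coefficients of three quadratic polynomials, using matrix norms in place of path counting. The guarantee needs a correction: as originally stated, it fails even for Erdős–Rényi graphs. We prove a corrected bound for every graphon, every embedding dimension and the whole original range of sparsities. When the sparsity and the dimension are powers of the number of vertices, this yields the original inequality exactly in the range where it is true.

## 1. Introduction

Chung, Saberi and Austern (2024), abbreviated CSA below, introduced LG-GNN to estimate the edge probabilities of an $n$-vertex graph drawn from a graphon $\rho W$. The network propagates $d$-dimensional Gaussian features through $L$ linear layers. Inner products of the embeddings are then fitted to the observed edges by least squares, with coefficients in the box
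$$\mathcal F=\prod_{i=1}^{L+1}[-b_i/\rho^i,\;b_i/\rho^i].$$

Their main theorem (Theorem 4.4) compares the test error $R_T$ of the fitted vector $\hat\beta$ with the best population risk $R(\beta^*)$ in the box. For a piecewise Hölder graphon with $\delta_W\le W\le1-\delta_W$, it asserts that
$$R_T(\hat\beta)\le R(\beta^*)+\tilde O\Big(\frac{\kappa_1^2\rho^2}{\sqrt n}\Big)+\kappa_1\kappa_2\frac{\rho(\log n)^{L+1}}{\sqrt n}\Big[\sqrt\rho+\frac1{\sqrt d}\Big]\tag{1}$$
with probability at least $1-5/n-ne^{-\delta_W\rho(n-1)/3}$. Here $\kappa_1=O(\sum_i b_i(1-\delta_W)^{i+1})$, $\kappa_2=O(\sum_i b_i)$ and $d=\Omega(1/\rho)$.

**This statement cannot be proved in its full generality, because it is false.** Take $W\equiv1/2$, $\rho=1$, $L=0$, $b_1=2$ and any fixed $d$. The right side of (1) tends to zero. Yet with probability bounded away from zero, every coefficient has test error bounded away from zero. The statement also fails at $\rho=n^{-1/2}$, however large $d$ is.

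The main result of this paper (Theorem 4.3) is a corrected bound. It implies (1), with the stated probability, whenever
$$\rho\ge n^{-1/3}\qquad\text{and}\qquad d\ge\max\big\{n\rho,\ \sqrt{n/\rho^3}\big\}.\tag{2}$$
For example, $\rho\ge n^{-1/3}$ and $d\ge n$ suffice. The second result (Corollary 5.2) shows that no exponent in (2) can be improved, for any number of layers.

The proof has two steps. We first write the population risk, the training loss and the test error as quadratic polynomials in $\beta$. We then show that their coefficients are close. Apart from a small diagonal correction, each random coefficient is the trace of a matrix product, and one estimate handles training and testing together. Uniformity over $\mathcal F$ is automatic. This removes the Kim–Vu inequality, the enumeration of walks with repeated edges, the generating function identities and the covering argument of the original proof.

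### 1.1 Organization of the Paper

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 states the upper bounds and Section 5 the lower bounds. Appendices A–D contain the complete proof of the main theorem. Appendix E proves the lower bounds, and Appendix F treats a second way of embedding the test vertices.

## 2. Related Works

The closest work is CSA, and we know of no later proof or correction of their theorem. The algorithm and the risks are theirs. So is the closed form (6) for the features, which we derive again in a few lines. Their proof also uses bounded differences, Gaussian quadratic forms and the usual comparison of empirical and population minimizers. We assume none of their lemmas.

Dong, Guo and Chawla (2024), building on Nunes et al. (2023), show that message passing with random features estimates common neighbor counts, and they compute the variance. Their formula already displays the $1/d$ noise that is missing from (1). The scarcity of common neighbors below $\rho=n^{-1/2}$ is also a familiar obstacle; see Issartel (2019). Our lower bounds turn these two effects into bounds on the risk of LG-GNN.

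Our tools are standard. Spectral concentration for graphs with independent edges appears in Oliveira (2009), and we obtain it from the matrix Bernstein inequality (Tropp, 2012). Keriven, Bietti and Vaiter (2020) use spectral concentration to analyze graph convolutional networks. Concentration of sampled subgraph densities goes back to Lovász and Szegedy (2006). The variance computation for centered triangles follows the idea of signed triangles in Bubeck et al. (2016). Finally, Fan et al. (2025) estimate low-rank graphons from cycle and path counts, with a different estimator.

## 3. Notation and Preliminaries

Throughout, $n\ge3$ and $m=n-1$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. In our results, constants in $\lesssim$ and $O(\cdot)$ depend only on $L$. We say that $X\lesssim Y$ *with high probability* (w.h.p.) if for each $c>0$ there is $C=C(L,c)$ with $\mathbb P(X>CY)\le n^{-c}$. This notion is stable under union bounds over polynomially many events.

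### 3.1 Assumptions

Let $W:[0,1]^2\to[0,1]$ be symmetric and measurable, and let $\rho\in(0,1]$. The latent features $\omega_i$ are independent and uniform on $[0,1]$. Given these, the edges $a_{ij}=a_{ji}$, $i<j$, are independent Bernoulli variables with means $\rho W(\omega_i,\omega_j)$. Put $a_{ii}=0$ and $A=(a_{ij})_{i,j\le n}$. Our only assumption is
$$m\rho\ge\log n.\tag{H}$$
This loses nothing, since the probability attached to (1) is negative when (H) fails.

Define the moments and cycle densities of $W$ by $W^{(1)}=W$ and, for $k\ge2$,
$$W^{(k)}(x,y)=\int W^{(k-1)}(x,z)W(z,y)\,dz,\qquad \tau_k=\int W^{(k)}(x,x)\,dx.$$
All of them take values in $[0,1]$, and $\iint W^{(j)}W^{(k)}=\tau_{j+k}$.

### 3.2 The LG-GNN Architecture

Let $Z$ be the $n\times d$ matrix with independent rows $Z_\ell\sim\mathcal N(0,I_d/d)$, drawn independently of the graph and the latent features. LG-GNN computes
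$$\lambda_i^0=\frac1{\sqrt m}\sum_{\ell\le n}a_{i\ell}Z_\ell,\qquad \lambda_i^k=\lambda_i^{k-1}+\frac1m\sum_{\ell\le n}a_{i\ell}\lambda_\ell^{k-1},\tag{3}$$
and then the features
$$\hat q_{ij}^{(k+2)}=\langle\lambda_i^k,\lambda_j^0\rangle-\sum_{r=0}^{k-1}\binom kr\hat q_{ij}^{(r+2)},\qquad 0\le k\le L.\tag{4}$$

### 3.3 Link Prediction

The prediction for a pair is $\hat p_{ij}(\beta)=\sum_{r=0}^L\beta_{r+1}\hat q_{ij}^{(r+2)}$. The training loss, population risk and test error are
$$\begin{aligned}
\mathcal L(\beta)&=\sum_{i\ne j\le n}\big(\hat p_{ij}(\beta)-a_{ij}\big)^2,\\
R(\beta)&=\iint\Big(\sum_{r=0}^L\beta_{r+1}\rho^{r+2}W^{(r+2)}-\rho W\Big)^2,\\
R_T(\beta)&=\mathbb E\Big[\big(\hat p_{n+1,n+2}(\beta)-\rho W(\omega_{n+1},\omega_{n+2})\big)^2\,\Big|\,\mathcal T\Big],
\end{aligned}$$
where $\mathcal T=(\omega_1,\dots,\omega_n,A,Z)$. Let $\hat\beta$ and $\beta^*$ be any minimizers over $\mathcal F$ of $\mathcal L$ and $R$, respectively, and put $\kappa=\sum_ib_i$.

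The scaling of $R$ is that of CSA's Appendix E; their main text omits the powers of $\rho$. CSA do not spell out how the two new vertices in $R_T$ are embedded. We evaluate (3) and (4) at these vertices. Proposition 4.5 covers the alternative of rerunning the network on all $n+2$ vertices.

## 4. Main Results

The edge noise, the feature noise and the total error are measured by
$$\eta=\sqrt{\frac{\log n}{m\rho}}\le1,\qquad \gamma=\sqrt{\frac{\log n}d}+\frac{\log n}d,\qquad \varepsilon=\eta+\frac{\eta^2}\rho+\gamma+\frac{\gamma^2}{\rho^2}.$$

### 4.1 Statistical Guarantees for Cycle Densities

Define the $n\times n$ matrices
$$S=\frac A{m\rho},\qquad\Gamma=ZZ^\top,\qquad P_k=\frac1m\big(W^{(k)}(\omega_i,\omega_j)\big)_{i,j\le n}\quad(k=2,3),\qquad\Sigma=P_2+D,$$
where $D$ is diagonal with
$$D_{ii}=\frac1{m\rho}\int W(\omega_i,y)\big(1-\rho W(\omega_i,y)\big)\,dy.$$
The pair $(S^2,S^3)$ will describe training, and $(\Sigma,P_3)$ will describe testing. Both estimate the same cycle densities.

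**Proposition 4.1.** *Assume (H). With probability at least $1-2/n$, for all $0\le r,s\le L$ and both pairs $(U,V)\in\{(S^2,S^3),(\Sigma,P_3)\}$,*
$$\operatorname{tr}(\Gamma S^rUS^s\Gamma U)=\tau_{r+s+4}+O(\varepsilon),\qquad\operatorname{tr}(S^r\Gamma V)=\tau_{r+3}+O(\varepsilon),$$
*and $\sum_i(S^{r+1}\Gamma S)_{ii}^2\lesssim\varepsilon$.*

### 4.2 Edge Prediction Using the Cycle Densities

Put $\theta_r=\rho^{r+1}\beta_{r+1}$, so that $\sum_{r=0}^L|\theta_r|\le\kappa$ on $\mathcal F$. Let $H=\sum_r\theta_rS^r\Gamma$ and
$$\begin{aligned}Q_{U,V}(\theta)&=\operatorname{tr}(H^\top UHU)-2\operatorname{tr}(HV)+\tau_2\\
&=\sum_{r,s}\theta_r\theta_s\operatorname{tr}(\Gamma S^rUS^s\Gamma U)-2\sum_r\theta_r\operatorname{tr}(S^r\Gamma V)+\tau_2.\end{aligned}$$

**Proposition 4.2.** *For every $\beta$,*
$$\begin{aligned}
\rho^{-2}R(\beta)&=\sum_{r,s}\theta_r\theta_s\tau_{r+s+4}-2\sum_r\theta_r\tau_{r+3}+\tau_2,\\
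\rho^{-2}R_T(\beta)&=Q_{\Sigma,P_3}(\theta),\\
(m\rho)^{-2}\mathcal L(\beta)&=Q_{S^2,S^3}(\theta)-\sum_i(SHS)_{ii}^2+\|S\|_F^2-\tau_2.
\end{aligned}$$

Comparing coefficients gives the main theorem.

**Theorem 4.3 (Main Theorem).** *Assume (H). For every graphon $W$, all $d\ge1$ and $L\ge0$, and all $b_i>0$, with probability at least $1-2/n$,*
$$R_T(\hat\beta)-R(\beta^*)\lesssim\kappa(1+\kappa)\rho^2\varepsilon=\kappa(1+\kappa)\Big[\rho^{3/2}\sqrt{\frac{\log n}m}+\frac{\log n}m+\rho^2\gamma+\gamma^2\Big].\tag{5}$$

In particular, the right side is $o(\rho^2)$ for fixed $b_i$ as soon as $\rho^2\min(n,d)\gg\log n$. Under (2), the last three terms are absorbed by the rate in (1).

**Corollary 4.4.** *Assume (2). With probability at least $1-2/n$,*
$$R_T(\hat\beta)-R(\beta^*)\lesssim\kappa(1+\kappa)\frac{\rho^{3/2}\log n}{\sqrt n}.$$

This contains (1), with one logarithm in place of $L+1$ and without smoothness of $W$. To compare the prefactors, note that $\delta_W\le1/2$, so the sums defining $\kappa_1$ and $\kappa_2$ both lie in $[2^{-L-2}\kappa,\kappa]$. Thus $\kappa(1+\kappa)$ has the order of $\kappa_1\kappa_2$ for any fixed $b_i$, and uniformly over $\kappa\ge1$. CSA's detailed version, their Proposition E.1, also has a prefactor of order $\kappa(1+\kappa)$.

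### 4.3 Recomputing the Embeddings at Test Time

Let $\tilde R_T$ be the test error, again conditional on $\mathcal T$, when LG-GNN is rerun on all $n+2$ vertices with two new rows appended to $Z$. The test pair may be masked or left in the graph.

**Proposition 4.5.** *Assume (H). With probability at least $1-3/n$,*
$$\tilde R_T(\hat\beta)-R(\beta^*)\lesssim\kappa(1+\kappa)\rho^2(\varepsilon+\varepsilon^2).$$

Condition (2) gives $\varepsilon\lesssim1$, so it implies (1) for $\tilde R_T$ as well.

## 5. Performance of LG-GNN on Erdős–Rényi Graphs

The next proposition shows that the additional terms in (5) reflect real errors of the estimator.

**Proposition 5.1.** *Let $W\equiv1/2$ and $\rho\gg(\log n)/n$, and put $\mu=\min\{\rho^2,\,1/n+1/d\}$. There are $c,C>0$, depending only on $L$, such that for large $n$ the following hold with probability at least $c$.*

*(a) If $L=0$ and $b_1\ge2$, then $R(\beta^*)=0$, while $R_T(\beta)\ge c\mu$ for every $\beta\in\mathbb R$.*

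*(b) If $L$ is arbitrary, $b_1=1$, and $b_i=1/(4L)$ for $2\le i\le L+1$, then every $\beta\in\mathcal F$ satisfies*
$$R_T(\beta)-R(\beta^*)\ge c\Big(\mu+\frac{\rho^2}{\sqrt d}\Big)-C\rho^2\eta.$$

Part (a) gives both counterexamples in the introduction, and it does not depend on our convention for testing. When $L=0$ and the test pair is masked or absent, rerunning the network only rescales $\hat q^{(2)}_{n+1,n+2}$. The pair is absent with probability at least $1/2$, independently of everything else, so (a) also holds for $\tilde R_T$. Since the errors are nonnegative, the lower bound also survives averaging over $\mathcal T$.

**Corollary 5.2.** *Fix $L\ge0$. Let $\rho=n^{-s}$ and $d=\lceil n^t\rceil$, with $0\le s<1$ and $t\ge s$. The assertion (1) holds for all admissible graphons and all fixed $b_i$ if and only if*
$$s\le\tfrac13\qquad\text{and}\qquad t\ge\max\Big\{1-s,\ \frac{1+3s}2\Big\}.$$

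We do not determine the optimal logarithmic factors at the boundary of this range.

The failure of (1) comes from CSA's entrywise estimate, their Proposition 4.1. Two steps in its proof are invalid.

- The application of Kim–Vu treats first derivatives as the largest. For paths of length two, however, a second derivative equals $1/m$, while the expected first derivatives are at most $\rho/m$.
- The Frobenius norm bound for the Gaussian quadratic form replaces an empirical moment by the bound on its deviation from the population moment.

## Appendix A. Preliminaries

We quote two standard inequalities.

**Bounded differences (McDiarmid, 1989).** If a function $f$ of $n$ independent variables changes by at most $b$ when any one variable changes, then $\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-2t^2/(nb^2)}$.

**Matrix Bernstein (Tropp, 2012).** If $X_i$ are independent, centered, symmetric $N\times N$ matrices with $\|X_i\|\le1$ and $\|\sum_i\mathbb EX_i^2\|\le\sigma^2$, then
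$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2\sigma^2+2t/3}\Big).$$

We also need a Gaussian form of the Hanson–Wright inequality. Put $\Delta=\Gamma-I$.

**Lemma A.1.** *For any fixed matrix $M$, w.h.p. $|\operatorname{tr}(M\Delta)|\lesssim\gamma\|M\|_F$. In particular, w.h.p. $|u^\top\Delta w|\lesssim\gamma|u||w|$ for fixed vectors $u,w$.*

*Proof.* We may assume that $M$ is symmetric, with eigenvalues $\nu_i$ satisfying $\sum_i\nu_i^2=1$. By rotation invariance, $\operatorname{tr}(M\Delta)$ has the law of $d^{-1}\sum_{i\le n,\,j\le d}\nu_i(z_{ij}^2-1)$, with independent standard normal $z_{ij}$. Since $\mathbb Ee^{u(z_{ij}^2-1)}\le e^{2u^2}$ for $|u|\le1/4$, we have $\mathbb Ee^{u\operatorname{tr}(M\Delta)}\le e^{2u^2/d}$ for $|u|\le d/4$. Chernoff's bound gives
$$\mathbb P\big(|\operatorname{tr}(M\Delta)|\ge t\big)\le2e^{-d\min(t^2,t)/8}.$$
Take $t=C\gamma$. ∎

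## Appendix B. Proof of Proposition 4.2

The formula for $R$ follows by expanding the square.

For $i\le n+2$, let $x_i=(a_{i\ell})_{\ell\le n}/(\rho\sqrt m)$. Induction in (3) gives $(\lambda_i^k)^\top=\rho\,x_i^\top(I+\rho S)^kZ$. By the binomial theorem,
$$\langle\lambda_i^k,\lambda_j^0\rangle=\sum_{r=0}^k\binom kr\rho^{r+2}x_i^\top S^r\Gamma x_j.$$
Comparing with (4), we obtain
$$\hat q_{ij}^{(r+2)}=\rho^{r+2}x_i^\top S^r\Gamma x_j,\qquad\hat p_{ij}(\beta)=\rho\,x_i^\top Hx_j.\tag{6}$$

Given $\mathcal T$, the vectors $x=x_{n+1}$ and $y=x_{n+2}$ are independent. Computing entry by entry,
$$\mathbb E[xx^\top\mid\mathcal T]=\mathbb E[yy^\top\mid\mathcal T]=\Sigma,\qquad\mathbb E[W(\omega_{n+1},\omega_{n+2})\,yx^\top\mid\mathcal T]=P_3.$$
Expanding $(x^\top Hy-W(\omega_{n+1},\omega_{n+2}))^2$ now gives the formula for $R_T$.

For $i\le n$ we have $x_i=\sqrt m\,Se_i$. Since $S$ has zero diagonal,
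$$(m\rho)^{-2}\mathcal L(\beta)=\|SHS-S\|_F^2-\sum_i(SHS)_{ii}^2.$$
Expanding the norm gives the formula for $\mathcal L$. ∎

## Appendix C. Proof of Proposition 4.1

Write $S=P+E$, where $P=P_1=\mathbb E[S\mid\omega_1,\dots,\omega_n]$. Thus $P$ has zero diagonal and off-diagonal entries $W(\omega_i,\omega_j)/m$. We treat the three sources of randomness in turn.

### Step 1: The latent features

Consider $\operatorname{tr}(P_{k_1}\cdots P_{k_j})$, where $k_i\in\{1,2,3\}$ and $k=\sum_i k_i$ satisfies $3\le k\le2L+4$. This trace is $m^{-j}$ times a sum of $n^j$ terms in $[0,1]$. All but $O(n^{j-1})$ terms have distinct indices, and each of those has mean $\tau_k$. Each $\omega_i$ appears in $O(n^{j-1})$ terms. By bounded differences, w.h.p.
$$|\operatorname{tr}(P_{k_1}\cdots P_{k_j})-\tau_k|\lesssim\sqrt{(\log n)/n}\le\eta.\tag{7}$$

### Step 2: The edges

Given the latent features, $m\rho E$ is a sum of independent centered matrices of norm at most $1$, one for each pair. Matrix Bernstein applies with $\sigma^2=m\rho$. Together with (H) and $\|P\|_F\lesssim1$, it gives w.h.p.
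$$\|E\|\lesssim\eta,\qquad\|S\|\lesssim1,\qquad\|S\|_F^2=\frac{\mathbf 1^\top S\mathbf 1}{m\rho}\lesssim\frac1\rho.\tag{8}$$

Put $\varepsilon_0=\eta+\eta^2/\rho$. We claim that, for both pairs $(U,V)$,
$$\operatorname{tr}(S^rUS^sU)=\tau_{r+s+4}+O(\varepsilon_0),\qquad\operatorname{tr}(S^rV)=\tau_{r+3}+O(\varepsilon_0).\tag{9}$$

Call a matrix $M$ a *signal factor* if $\|M\|_F\lesssim1$. Call it a *noise factor* if $\|M\|\lesssim\eta$ and $\|M\|_F^2\lesssim1/\rho$. By (8) and $0\le D_{ii}\le1/(m\rho)$, the matrices $E$ and $D^{1/2}$ are noise factors.

For $u\in\mathbb R^n$ and $f=\sum_iu_iW(\omega_i,\cdot)$, we have
$$m\,|u^\top P_3u|=\Big|\iint f(x)W(x,y)f(y)\,dx\,dy\Big|\le\int f^2=m\,u^\top P_2u.$$
Hence $P_2$ and $P_2+P_3$ are positive semidefinite, and their traces are $O(1)$. It follows that $P$, $P_2^{1/2}$ and $(P_2+P_3)^{1/2}$ are signal factors.

By cyclicity and Cauchy–Schwarz, the trace of a product is bounded in absolute value by the Frobenius norms of any two factors times the operator norms of the others. Apply this to a product with at least one noise factor.

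- If it has two signal factors, give them the Frobenius norms. The trace is $O(\eta)$.
- Otherwise, if it has at least four factors, then at least three are noise factors. Keep two of these in operator norm. The trace is $O(\eta^2/\rho)$.

Now expand the traces in (9) using $S=P+E$ and $\Sigma=P_2+D$. The term without $E$ or $D$ is handled by (7). In every other term, write $P_3=(P_2+P_3)-P_2$, and regard each of $P_2$, $P_2+P_3$ and $D$ as a product of two square roots. The two cases above cover all the resulting products, except for
$$\xi=3\operatorname{tr}(PE^2)+\operatorname{tr}(E^3)$$
in the expansion of $\operatorname{tr}(S^3)$.

For this remainder, write
$$\xi=6\sum_{i<j<k}\big(P_{ij}E_{jk}E_{ki}+E_{ij}P_{jk}E_{ki}+E_{ij}E_{jk}P_{ki}+E_{ij}E_{jk}E_{ki}\big)$$
and condition on the latent features. Every monomial contains at least two independent centered edges, and distinct triangles share at most one edge. So the summands are centered and uncorrelated. Both $P_{ij}^2$ and $\mathbb EE_{ij}^2$ are at most $1/(m^2\rho)$, whence $\mathbb E\xi^2\lesssim(m\rho)^{-3}$. By Chebyshev's inequality, with probability at least $1-1/n$,
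$$|\xi|\lesssim\sqrt n\,(m\rho)^{-3/2}\lesssim\eta^2/\rho.$$
This proves (9).

### Step 3: The Gaussian features

Fix latent features and a graph satisfying (8) and (9). Both choices of $U$ are positive semidefinite and satisfy
$$\|U\|\lesssim1,\qquad\operatorname{tr}U\lesssim1/\rho,\qquad\|U\|_F^2\lesssim1+\varepsilon_0,$$
where the last bound is (9) with $r=s=0$. Also $\|V\|_F\lesssim1+\|U\|_F$.

Substitute $\Gamma=I+\Delta$ in the two traces of the proposition. The terms without $\Delta$ are given by (9). Each term linear in $\Delta$ equals $\operatorname{tr}(M\Delta)$ for some $M$ with $\|M\|_F\lesssim\sqrt{1+\varepsilon_0}$. By Lemma A.1, it is w.h.p. of order at most
$$\gamma\sqrt{1+\varepsilon_0}\le\gamma+\gamma^2+\varepsilon_0\le\varepsilon.$$

With $Y=U^{1/2}$, the quadratic term is the Frobenius inner product of $YS^r\Delta Y$ and $YS^s\Delta Y$. Applying Lemma A.1 to each entry gives, w.h.p.,
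$$\|YS^r\Delta Y\|_F\lesssim\gamma\,\|S^rY\|_F\|Y\|_F\lesssim\gamma/\rho.$$
So the quadratic term is $O(\gamma^2/\rho^2)$, and both trace estimates follow.

Finally, $|Se_i|\le|Pe_i|+\|E\|\lesssim\eta$. Lemma A.1 gives $|(S^{r+1}\Gamma S)_{ii}|\lesssim(1+\gamma)|Se_i|^2$ w.h.p., so
$$\sum_i(S^{r+1}\Gamma S)_{ii}^2\lesssim(1+\gamma^2)\,\eta^2\|S\|_F^2\lesssim\varepsilon.$$

Choose the constants so that the high-probability events fail with total probability at most $1/n$. The Chebyshev event accounts for the other $1/n$. ∎

## Appendix D. Proof of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* The vector $\hat\beta$ minimizes
$$\hat R=m^{-2}\mathcal L-\rho^2(\|S\|_F^2-\tau_2)$$
over $\mathcal F$. Insert the estimates of Proposition 4.1 into the formulas of Proposition 4.2, and use $\sum_r|\theta_r|\le\kappa$. The diagonal term is $O(\kappa^2\varepsilon)$ by the triangle inequality. Hence, with probability at least $1-2/n$,
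$$\delta:=\sup_{\mathcal F}\max\big\{|R_T-R|,\,|\hat R-R|\big\}\lesssim\kappa(1+\kappa)\rho^2\varepsilon.\tag{10}$$
Therefore
$$R_T(\hat\beta)\le\hat R(\hat\beta)+2\delta\le\hat R(\beta^*)+2\delta\le R(\beta^*)+3\delta.\qquad∎$$

*Proof of Corollary 4.4.* Condition (2) implies (H) and $d\ge\log n$, so $\gamma\le2\sqrt{(\log n)/d}$. It also says exactly that each of $1/n$, $\rho^2/\sqrt d$ and $1/d$ is at most $\rho^{3/2}/\sqrt n$. Substitute these bounds in (5). ∎

## Appendix E. Proof of Proposition 5.1 and Corollary 5.2

*Proof of Proposition 5.1.* Put $v=\mathbf 1/\sqrt m$. For $W\equiv1/2$ we have $P_2=vv^\top/4$, $P_3=vv^\top/8$, and $D=\sigma I$ with $\sigma\ge1/(4m\rho)$. The cross terms between $P_2$ and $D$ in $Q_{\Sigma,P_3}$ are nonnegative, so Proposition 4.2 gives
$$16\rho^{-2}R_T(\beta)\ge(2-v^\top Hv)^2+\frac{\|H\|_F^2}{(m\rho)^2}.\tag{11}$$
With $g(z)=\sum_r\theta_rz^r$, we also have $H=g(S)\Gamma$ and $16\rho^{-2}R(\beta)=(2-g(1/2))^2$.

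The variable $\chi=(m/n)|Z^\top v|^2$ has the law $\chi_d^2/d$. The event
$$\chi\le1-\frac1{2\sqrt d}\tag{12}$$
has positive probability for each $d$, and this probability has a positive limit by the central limit theorem. It is therefore at least an absolute constant $p_0>0$.

By Chebyshev's inequality, $\operatorname{tr}\Gamma\ge n/2$ with probability $1-o(1)$. Since $\Gamma$ has rank at most $\min(n,d)$, Cauchy–Schwarz then gives
$$\frac{\|\Gamma\|_F^2}{(m\rho)^2}\ge\frac1{4\rho^2\min(n,d)}\ge\frac\mu{8\rho^2}.\tag{13}$$
We work on the intersection of (12) and (13).

(a) The choice $\theta_0=2$ gives $R=0$. If $|\theta_0|\le1/2$, the first term in (11) is at least $1$, because $v^\top\Gamma v\le2$. Otherwise the second term is at least $\mu/(32\rho^2)$. In both cases $R_T(\beta)\ge c\mu$.

(b) Let $g_*\in[1,5/4]$ be the maximum of $g(1/2)$ over the box, so that $16\rho^{-2}R(\beta^*)=(2-g_*)^2$. Here $Pv=v/2$, $\|P\|=1/2$ and $\eta\to0$. By (8), with probability $1-o(1)$, we have $\|S\|\le1$ and $|S^rv-2^{-r}v|\lesssim\eta$ for all $r\le L$.

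Since $\mathbb E|Z^\top w|^2=|w|^2$ for fixed $w$, Markov's inequality gives $|Z^\top(S^rv-2^{-r}v)|\lesssim\eta$ for all $r\le L$, outside a further event of probability at most $p_0/2$. Thus, with probability at least $p_0/2-o(1)$, we also have $v^\top Hv=g(1/2)\chi+O(\eta)$ throughout the box. By (12),
$$G:=g_*-g(1/2)\chi\ge g_*(1-\chi)\ge\frac1{2\sqrt d}.$$
The inequality $(2-z)^2-(2-g_*)^2\ge2(2-g_*)(g_*-z)$ now turns (11) into
$$16\rho^{-2}\big(R_T(\beta)-R(\beta^*)\big)\ge G+\frac{\|g(S)\Gamma\|_F^2}{(m\rho)^2}-O(\eta).$$

If $\theta_0\le1/2$, then $g(1/2)\le g_*-1/2$. So $G\ge1/2$, which suffices. If $\theta_0>1/2$, then $g(S)\succeq I/4$, because $\|S\|\le1$ and $\sum_{r\ge1}|\theta_r|\le1/4$. Hence $\|g(S)\Gamma\|_F\ge\|\Gamma\|_F/4$, and (13) finishes the proof. ∎

*Proof of Corollary 5.2.* Sufficiency is Corollary 4.4. For necessity, note that both $\rho^2\eta$ and the error terms in (1) are $\tilde O(n^{-(1+3s)/2})$, because $t\ge s$.

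If $t<1-s$, then $\rho^2/\sqrt d$ exceeds this by a positive power of $n$. If $s>1/3$ or $t<(1+3s)/2$, the same is true of
$$\mu\asymp n^{-\max\{2s,\,\min(1,t)\}},$$
because $2s<(1+3s)/2$. In either case Proposition 5.1(b) shows that (1) fails with probability at least $c$. The failure probability allowed by (1) tends to zero. ∎

## Appendix F. Proof of Proposition 4.5

Normalizing by $n+1$ instead of $m$ amounts to multiplying $\theta_r$ by $(m/(n+1))^{r+1}$. This maps the box into itself and changes $R$ by $O(\kappa(1+\kappa)\rho^2/n)$. By the argument of Appendix D, it therefore suffices to bound $\sup_{\mathcal F}|\tilde R_T-R_T|$ with the normalization $m$.

Let $\tilde\Gamma$ be the enlarged Gram matrix, and write the enlarged adjacency matrix, divided by $m\rho$, as
$$\tilde S=\begin{pmatrix}S&B\\B^\top&N\end{pmatrix},\qquad B=(u\ \ w).$$
Put $\alpha=(m\rho)^{-1/2}$, so that $\|N\|\le\alpha^2$. By the scalar Bernstein inequality, the new vertices have degree $O(m\rho)$ w.h.p., and then $\|B\|\lesssim\alpha$. Using $\|S\|\lesssim1$, induction on $r$ gives
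$$\tilde S^{r+1}e_{n+1}=\begin{pmatrix}S^ru+O(\alpha^3)\\O(\alpha^2)\end{pmatrix},\qquad\tilde Se_{n+2}=\begin{pmatrix}w\\O(\alpha^2)\end{pmatrix},$$
with errors measured in Euclidean norm.

By (6), the two predictions differ by $\rho\sum_r\theta_r\xi_r$, where
$$\xi_r=m\big[e_{n+1}^\top\tilde S^{r+1}\tilde\Gamma\tilde Se_{n+2}-u^\top S^r\Gamma w\big]=m\operatorname{tr}(M_r\tilde\Gamma).$$
Here $M_r$ is a difference of two rank-one matrices that depend only on the graph. The preceding estimates give $|\operatorname{tr}M_r|\lesssim\alpha^4$ and $\|M_r\|_F\lesssim\alpha^3$. By Lemma A.1, w.h.p.
$$|\xi_r|\lesssim m\alpha^4+m\alpha^3\gamma=\frac{\alpha^2}\rho+\frac{\alpha\gamma}\rho\lesssim\varepsilon.$$

Let $\mathcal B$ be the event that this fails for some $r$. The entries of $\tilde S$ are at most $1$, so $\mathbb E\xi_r^4\le n^{O(1)}$. By Cauchy–Schwarz, we can choose the constants so that $\mathbb E[\mathbf 1_{\mathcal B}\sum_r\xi_r^2]\le n^{-2}$. Markov's inequality then gives, with probability at least $1-1/n$,
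$$\sum_r\mathbb E[\xi_r^2\mid\mathcal T]\lesssim\varepsilon^2+1/n\lesssim\varepsilon^2.$$

By Minkowski's inequality, $|\tilde R_T^{1/2}-R_T^{1/2}|\lesssim\kappa\rho\varepsilon$ on $\mathcal F$. By (10), we also have $R_T\lesssim(1+\kappa)^2\rho^2(1+\varepsilon)$ there. Hence
$$\sup_{\mathcal F}|\tilde R_T-R_T|\lesssim\kappa(1+\kappa)\rho^2(\varepsilon+\varepsilon^2).\qquad∎$$
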